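# A short proof that pooled moments separate the orbits of a compact group (and why the longest measurement is enough)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Poggio et al. on signatures computed by pooling dot products with transformed templates.

Part I considers a compact group acting continuously and unitarily on images, with templates that form an orthonormal basis, a frame, or a Johnson–Lindenstrauss embedding of the orbits in question. It proves that two images have the same pooled moments and cross-moments exactly when one is a transform of the other. The proof examines the longest measurement vector. It uses no Fourier analysis, no Cramér–Wold theorem and no polynomial approximation.

Part II carries the argument further. With a threshold nonlinearity and a dense set of templates, pooling separates the orbits of the noncompact affine group on $L^2(\mathbb R^2)$. For compact groups and bi-Lipschitz measurements, we bound the order of the moments needed to separate orbits that are $\epsilon$ apart.

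## 1 Summary

The module of Poggio et al. [10] stores templates and their transforms, takes their dot products with a new image, and averages nonlinear functions of the results. The theorems that their report calls its main ones concern this one-layer module. We prove their combined form, which consists of Proposition 2 and Facts 1, 2, 3 and 5 of [10]. For a compact group, and for a basis, a frame or Johnson–Lindenstrauss templates, the signature made of all moments and cross-moments is

- *invariant*: transforming the image does not change it;
- *discriminative*: images with equal signatures are transforms of each other.

Invariance is a change of variable, so the work lies in discrimination. Earlier proofs show that the signature determines an entire probability distribution. This is more than is needed, because two orbits coincide once they share a single point.

We locate such a point directly. Take the longest measurement vector produced by either image and use it as a template. Equal moments force equal peak responses, and the only measurement vector that can reach this peak is the longest vector itself. Both images therefore produce it.

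## 2 Introduction

Three earlier routes lead to the theorem or to a close relative.

1. Poggio et al. [10] attach a probability law to each orbit, transport it through the templates, and recover it from its moments using characteristic functions.
2. Anselmi et al. [1, 2] recover the law from its one-dimensional projections using the Cramér–Wold theorem.
3. In invariant theory, one shows that invariant polynomials separate the orbits of a compact group on $\mathbb R^d$ [3, Theorem A.32]. The classical proof approximates a separating continuous function by a polynomial, using the multivariate Weierstrass theorem, and then averages. A recent account is [8, Theorem A.13].

The third is the simplest earlier proof that we know of for the statement about moments. Section 5.1 compares it with ours.

The closest work in spirit is that of Cahill, Iverson, Mixon and Packer [4, Lemma 2(f)], who express the distance between orbits through *max* pooling. Our argument brings that observation to average pooling, and to measured orbits, which need not lie on spheres.

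### 2.1 Plan of the paper

Part I contains the complete proof of the main theorem. Part II gives extensions, none of which is used in Part I.

**Remarks**

- **Borrowed ideas.** A farthest point of a compact set is the unique maximizer of a linear functional; this is familiar from the theory of exposed points [11]. High powers single out a maximum; this is the principle behind Laplace's method and Landau's kernel [7]. The relation between max pooling and $p$-norms is noted in [10, §3.3.1]. Our contribution is to combine these facts into a proof of discrimination.
- **Background assumed.** A locally compact group has a left Haar measure, which is finite on compact sets and positive on nonempty open sets. On a compact group it is also invariant under right translation and inversion [6, Chapter 2].

## 3 Part I: Invariance and discrimination from the longest measurement

*Summary of Part I. We define the signatures, verify invariance, and prove discrimination for compact groups. One argument covers all three kinds of template set, in finite or infinite dimension, whether or not the group is abelian.*

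### 3.1 Templates and signatures

*Summary. Bases, frames and Johnson–Lindenstrauss templates enter only through injectivity.*

Images belong to a real separable Hilbert space $\mathcal X$. A locally compact group $G$ acts on $\mathcal X$ by linear isometries, and $g\mapsto gI$ is continuous for each image $I$. We write $I\sim I'$ if $I'=hI$ for some $h\in G$. Left Haar measure is written $dg$ or $|\cdot|$, and has total mass one when $G$ is compact.

**Definition 1.** A *template set* is a finite or countable family $(t_i)$ in $\mathcal X$ for which $TI=(\langle I,t_i\rangle)_i$ defines a bounded operator $T:\mathcal X\to\ell^2$. The *measurement vector* of $I$ at $g$ is
$$Z_I(g)=(\langle I,gt_i\rangle)_i=T(g^{-1}I).$$

Each $w\in\ell^2$ gives a combined template $T^*w=\sum_i w_it_i$, which satisfies
$$\langle Z_I(g),w\rangle=\langle I,\,gT^*w\rangle. \tag{1}$$

**Definition 2.** Let $G$ be compact. The *moment signature* of $I$ is the family of moments and cross-moments
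$$\int_G\langle I,gt_{i_1}\rangle\cdots\langle I,gt_{i_p}\rangle\,dg,$$
over all $p\ge1$ and all indices $i_1,\dots,i_p$. For a single template $t$ we write
$$m_p(I;t)=\int_G\langle I,gt\rangle^p\,dg .$$

These quantities require only one view of $I$. The report [10] uses $T(gI)$ in place of $Z_I(g)$. On a compact group the two have the same law, by inversion invariance.

We will assume that $T$ is one-to-one on the union $GI\cup GI'$ of the two orbits being compared. This holds in each case considered in [10].

- For an **orthonormal basis** or a **frame**, $\|Tx\|\ge\alpha\|x\|$ on all of $\mathcal X$, with $\alpha>0$.
- For **Johnson–Lindenstrauss templates**, $\|Tx-Ty\|\ge(1-\epsilon)\|x-y\|$, with $\epsilon<1$, on the given finite set of images and their transforms.

### 3.2 Invariance

*Summary. This step is the usual substitution and does not need compactness.*

**Proposition 1.** *For a Borel function $\varphi:\mathcal X\to\mathbb R$, a Borel set $W\subseteq G$ and $h\in G$,*
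$$\int_W\varphi(g^{-1}hI)\,dg=\int_{h^{-1}W}\varphi(g^{-1}I)\,dg,$$
*whenever either integral exists.*

*Proof.* Replace $g$ by $hg$. □

With $W=G$ and $\varphi=\eta(\langle\cdot,t\rangle)$, this says that the pooled response $\int_G\eta(\langle I,gt\rangle)\,dg$ is invariant.

**Remarks**

- *Partial pooling.* The integral over a window $W$ is unchanged by $h$ if $\varphi(g^{-1}I)$ vanishes on $W\triangle h^{-1}W$.
- *Other transformations.* Let $G$ be compact and let $\eta$ be $L$-Lipschitz. By invariance and Cauchy–Schwarz, the pooled responses to any two images $I,I'$ differ by at most $L\|t\|\min_h\|I'-hI\|$.

### 3.3 Discrimination

*Summary. Equal moments give equal peaks, and equal peaks give a point common to both orbits.*

**Theorem 1.** *Let $G$ be compact and let $T$ be one-to-one on $GI\cup GI'$. The following are equivalent.*

- *(a) $I\sim I'$.*
- *(b) $Z_I$ and $Z_{I'}$ have the same law under $dg$.*
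- *(c) $I$ and $I'$ have the same moment signature.*
- *(d) $m_p(I;T^*w)=m_p(I';T^*w)$ for all $p\ge1$ and all $w\in\ell^2$.*

*Proof.* Statement (a) implies (b) because $Z_{hI}(g)=Z_I(h^{-1}g)$. Statement (b) implies (c) because equal laws have equal moments. For finitely supported $w$, (c) implies (d) on expanding the $p$-th power of (1). General $w$ follows by truncation, since $Z_I$ and $Z_{I'}$ are bounded.

Now assume (d). By compactness there is a longest vector $z$ among all the $Z_I(g)$ and $Z_{I'}(g)$. By symmetry, suppose $z=Z_I(g_0)$. The functions
$$F_J(g)=\|z\|^2+\langle Z_J(g),z\rangle,\qquad J=I,\,I',$$
are continuous, and they are nonnegative by Cauchy–Schwarz. By (d) with $w=z$ and the binomial theorem, $\int F_I^p\,dg=\int F_{I'}^p\,dg$ for every $p$.

These integrals determine the maxima. Indeed, if $F\ge0$ is continuous and $0\le b<\max F$, then the open set $\{F>b\}$ has positive measure and
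$$b\,|\{F>b\}|^{1/p}\le\Big(\int F^p\,dg\Big)^{1/p}\le\max F, \tag{2}$$
so the middle term tends to $\max F$.

Hence $\max F_{I'}=\max F_I\ge F_I(g_0)=2\|z\|^2$. Some $y=Z_{I'}(g_1)$ therefore satisfies $\langle y,z\rangle\ge\|z\|^2\ge\|y\|^2$, which gives
$$\|y-z\|^2=\|y\|^2+\|z\|^2-2\langle y,z\rangle\le0 .$$
Thus $T(g_1^{-1}I')=T(g_0^{-1}I)$, and injectivity gives $I'=g_1g_0^{-1}I$. □

**Remarks**

- *The original statements.* The equivalence of (a) and (c) is Fact 5 of [10]. The equivalence of (a) and (b) gives Facts 2 and 3. It also gives Fact 1, on the law of $gI$ itself, since an orthonormal basis identifies $\mathcal X$ with $\ell^2$.
- *Histograms.* If $\langle I,gt\rangle$ and $\langle I',gt\rangle$ have the same distribution for every unit template $t$, then (d) holds for an orthonormal basis. The selectivity theorem of [2] thus follows without Cramér–Wold.
- *Cross-moments cannot be dropped.* Let $G=\{\pm1\}$ act on $\mathbb R^2$. The orbits of $(1,1)$ and $(1,-1)$ are distinct, yet each coordinate has the same moments on both. So Propositions 3 and 4 of [10], which use the coordinates separately, fail without a further hypothesis. Fact 5 includes cross-moments and is unaffected.

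## 4 Part II: The affine group, finite signatures and layers

*Summary of Part II. Comparing peaks does not require a probability measure, so it extends to the affine group. For compact groups it also gives explicit bounds. We close with random templates and with stacked modules.*

### 4.1 Discrimination for the affine group

*Summary. A threshold placed between two peaks gives a cell that responds to one orbit and is silent on the other.*

Let $G$ be a closed subgroup of $\mathrm{Aff}(2,\mathbb R)$, possibly the whole group. It acts continuously and unitarily on $L^2(\mathbb R^2)$ by
$$(gI)(x)=|\det A|^{-1/2}\,I(A^{-1}(x-b)),\qquad g=(A,b).$$

**Theorem 2.** *Let $\mathcal D$ be a dense subset of $L^2(\mathbb R^2)$. The pooled responses*
$$\Sigma_t(I)=\int_G\max\{\langle I,gt\rangle-1,\,0\}\,dg$$
*are finite, and $I\sim I'$ if and only if $\Sigma_t(I)=\Sigma_t(I')$ for all $t\in\mathcal D$.*

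*Proof.* We first show that, for all $I$, $t$ and $\theta>0$, the closed set $\{g:\langle I,gt\rangle\ge\theta\}$ is compact. Replacing $I$ and $t$ by close enough $L^2$ approximations changes $\langle I,gt\rangle$ by less than $\theta/2$, uniformly in $g$. After halving $\theta$, we may therefore assume that $|I|,|t|\le M$ and that both vanish outside the disc $B$ of radius $R$ about the origin.

Let $s_1,s_2$ be the singular values of $A$. The set $B\cap(AB+b)$ lies in a rectangle with sides $2R\min(1,s_j)$ parallel to the axes of the ellipse $AB+b$. Hence
$$|\langle I,gt\rangle|\le4R^2M^2\prod_{j=1}^2\min(s_j,1/s_j)^{1/2}.$$
If the left side is at least $\theta$, both $s_j$ lie in a fixed compact subinterval of $(0,\infty)$. The disc and the ellipse must also meet, so $|b|\le R(1+\max_j s_j)$. This proves compactness.

The integrand of $\Sigma_t(I)$ is thus continuous with compact support. So $\Sigma_t(I)$ is finite, and it is invariant by Proposition 1.

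Now let $I\not\sim I'$, with $\|I\|\ge\|I'\|$. Then $I\neq0$, and for every $g$,
$$0<\|I'-gI\|^2\le2\|I\|^2-2\langle I',gI\rangle .$$
The set where $\langle I',gI\rangle\ge\|I\|^2/2$ is compact, so $\sup_g\langle I',gI\rangle<\|I\|^2$. A suitable positive multiple $t$ of $I$ therefore satisfies
$$\sup_g\langle I',gt\rangle<1<\langle I,t\rangle .$$
Both inequalities survive a small change in $t$, so we may take $t\in\mathcal D$. The first gives $\Sigma_t(I')=0$. The second makes the integrand of $\Sigma_t(I)$ positive near the identity, so $\Sigma_t(I)>0$. □

### 4.2 Moments of bounded order

*Summary. Keeping track of constants in Theorem 1 gives an error bound of the kind conjectured in [10, Propositions 4 and 5]. In view of the counterexample above, we use combined templates in place of single coordinates.*

**Proposition 2.** *Let $G$ be compact. Suppose that, for some $\alpha>0$ and all $x,y\in GI\cup GI'$,*
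$$\|Tx\|\le1,\qquad \alpha\|x-y\|\le\|Tx-Ty\|\le\|x-y\|.$$
*Given $\epsilon>0$, set $\kappa=\alpha^2\epsilon^2/4$. Let each of the two orbits be covered by $N$ closed balls of radius $\kappa$ centred on it, and put*
$$K=\Big\lceil\frac2\kappa\ln(2N)\Big\rceil,\qquad\delta=\frac1{2^{K+1}N}.$$
*If $|m_p(I;T^*w)-m_p(I';T^*w)|\le\delta$ for $1\le p\le K$ and all unit vectors $w$, then $\min_g\|gI-I'\|<\epsilon$.*

*Proof.* Suppose the minimum is at least $\epsilon$. Take a longest measurement vector $z$, say $z=Tx$ with $x\in GI$, and let $r=\|z\|\le1$. Every $y=Z_{I'}(g)$ satisfies $4\kappa\le\|y-z\|^2\le4r^2$, so $0<\kappa\le r$. With $w=z/r$,
$$\langle y,w\rangle=\frac{\|y\|^2+r^2-\|y-z\|^2}{2r}\le r-2\kappa .$$

On the other hand, $\langle Z_I(g),w\rangle\ge r-\kappa$ on the set $U_x=\{g:\|g^{-1}I-x\|\le\kappa\}$. The sets $U_{hx}=U_xh^{-1}$ have equal measure, and $N$ of them cover $G$. Hence $|U_x|\ge1/N$.

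Put $q=1+r-\kappa\in[1,2]$. Since $1+\langle Z_J,w\rangle\ge0$ for $J=I,I'$,
$$\int(1+\langle Z_I,w\rangle)^K dg-\int(1+\langle Z_{I'},w\rangle)^K dg\ \ge\ \frac{q^K}N-(q-\kappa)^K\ \ge\ q^K\Big(\frac1N-e^{-\kappa K/2}\Big)\ \ge\ \frac1{2N}.$$
By the binomial theorem, the left side is at most $(2^K-1)\delta<1/(2N)$. This is a contradiction. □

For a finite group one can take $N=|G|$. The order $K$ is then logarithmic in $|G|$ and independent of the dimension of the images.

### 4.3 One random template

*Summary. For countably many images in finite dimension, a single random template is enough.*

The idea of using one random projection is due to Cuesta-Albertos, Fraiman and Ransford [5].

**Proposition 3.** *Let $G$ be compact, let $V\subset\mathcal X=\mathbb R^d$ be countable, and let $t$ be a random vector with a density. Almost surely, any $I,I'\in V$ with $m_p(I;t)=m_p(I';t)$ for all $p$ satisfy $I\sim I'$.*

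*Proof.* Let $I\not\sim I'$. Theorem 1 for the standard basis gives a $p$ such that the polynomial $t\mapsto m_p(I;t)-m_p(I';t)$ is not identically zero. Its zero set has Lebesgue measure zero. Take the union over the countably many pairs. □

### 4.4 Hierarchical architectures

*Summary. For completeness we record what happens when modules are stacked, for translations of the line. These arguments are standard [9; 10, §3.5], and we claim no simplification of them.*

Let layer $n$ have finitely many templates $t_n^i\in L^1\cap L^2(\mathbb R)$, with $\sum_i\|t_n^i*f\|_2^2\le b_n^2\|f\|_2^2$ for all $f$. Let $K_n$ be the uniform probability density on $[-r_n,r_n]$. Set $c_0(I)=I$. The channels of $c_n(I)$ are the functions $K_n*|t_n^i*f|$, where $f$ runs over the channels of $c_{n-1}(I)$.

**Proposition 4.** *For $n\ge1$, the map $c_n$ commutes with translations and is Lipschitz in $L^2$ with constant $b_1\cdots b_n$. If $I$ and all templates vanish outside $[-\rho,\rho]$, then $c_n(I(\cdot-\xi))(x)=c_n(I)(x)$ whenever*
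$$|x|+|\xi|\le r_n-a_n,\qquad\text{where } a_n=(n+1)\rho+r_1+\dots+r_{n-1}.$$

*Proof.* Convolution and the modulus commute with translations. The modulus and convolution with $K_n$ do not increase $L^2$ distances, so layer $n$ is $b_n$-Lipschitz. Finally, each $t_n^i*f$ vanishes outside $[-a_n,a_n]$, and the pooling windows centred at $x$ and at $x-\xi$ both contain this interval. □

If $r_n=3^n$, for example, the range of invariance grows without bound. Proposition 4 differs from the displayed formulas of [10, Theorems 2 and 3] in two ways. It measures perturbations in $L^2$. It also states invariance cell by cell, under a support condition, because a translation-invariant $L^2$ function is zero.

## 5 Discussion

### 5.1 The new proof and the previous proofs

| Proof | What is reconstructed | Main tool |
|---|---|---|
| Poggio et al. [10] | the law, from its moments | series expansion and uniqueness of characteristic functions |
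| Anselmi et al. [1, 2] | the law, from its projections | Cramér–Wold theorem |
| Invariant theory [3, 8] | a separating function, up to a small uniform error | multivariate Weierstrass theorem |
| Theorem 1 | one maximum | inequality (2) |

If the Weierstrass theorem is granted for free, the invariant-theoretic proof is about as short as ours. The difference appears when both are written out. Landau's proof of the Weierstrass theorem begins with an estimate on high powers comparable to (2). It then needs a normalized kernel, a convolution and a uniform continuity argument. The proof of Theorem 1 uses the estimate alone, and it needs no change in infinite dimension.

### 5.2 What remains under the carpet

- The simplification concerns the passage from pooled responses back to orbits. Invariance was already a one-line argument. The implication from (b) to (a) alone also has a short known proof, by comparing supports [2].
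- Theorem 2 uses infinitely many templates and pools over the whole group. It does not give discrimination for a finite network with bounded windows.
- The tolerance $\delta$ in Proposition 2 is exponentially small in $K$. We do not claim that either constant is optimal.
- Discrimination is proved for one layer only. The Hebbian and class-specific parts of [10] are not addressed.
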